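# A Short Convergence Proof for Douglas–Rachford Federated Learning with Client Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCDR, introduced by Zhang, Yu, and Huang, applies Douglas–Rachford splitting to federated learning with clients sampled without replacement. For smooth nonconvex losses, it reaches an $\epsilon$-approximate stationary point in $O(\epsilon^{-1})$ meta-epochs, with no assumption on data heterogeneity. The original analysis uses seven lemmas for inexact local updates and six more for exact ones. We derive both theorems from three short lemmas, over the full parameter range, with the same leading constants and a smaller error term. The proof follows the exact proximal points, even when clients compute only approximations. All errors of a meta-epoch then perturb the update through one vector, which is bounded by the fact that a reflection preserves norms. Writing the potential in dual form reduces the descent over a meta-epoch to a single estimate. The same argument shows that the local accuracy need not increase with the number of rounds per meta-epoch.

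## 1 Introduction

In federated learning, clients hold differently distributed data, and only a few of them communicate with the server at a time. *Client reshuffling* [Malinovsky et al., 2023] schedules them in *meta-epochs*, each of which visits every client once. Zhang et al. [2026] combined this schedule with Douglas–Rachford (DR) splitting. Their main theorem gives the resulting method, FedCDR, an $O(1/T)$ stationarity bound after $T$ meta-epochs. The bound allows inexact proximal updates and contains no heterogeneity term.

Most of the length of their proof comes from evaluating the potential at the approximate local solutions. These points violate the proximal optimality condition. The resulting residuals must be carried separately through the server step, the client step, the drift of the server model, and the gradient estimate. A second analysis is then used to obtain a better constant for exact updates. This suggests the following question:

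> *Can one short argument give both guarantees, with no loss in the constants or in the admissible stepsizes?*

We show that it can.

- **Simpler Proof.** We treat a meta-epoch as one perturbed step of the exact proximal points. The client order and the update rule enter only through Lemma 6. One descent estimate and one gradient estimate complete the argument. It needs no residual identities, no round-by-round potential, and no distinction between visited and unvisited clients.
- **Full Strength.** We recover Theorems 1 and 3 of Zhang et al. [2026] and both of their corollaries. For their suggested parameters, the error term $325LM$ becomes $26LM$.
- **Weaker Accuracy Requirement.** The proof also bounds the cost of each local error independently of how many rounds it remains stored (Proposition 5).

## 2 Related Work

**Nonconvex Douglas–Rachford Splitting.** Our potential is a rescaling of the DR envelope of Patrinos et al. [2014]. Li and Pong [2016] analyzed nonconvex DR through a closely related merit function. Themelis and Patrinos [2020, Theorem 4.1] proved descent of the envelope for exact updates with full participation. The stepsize range and the difference of squares in (15) already occur in their proof. We write the envelope as a dual objective in the sense of Toland [1979]. For related links between splitting methods, envelopes, and difference-of-convex programming, see Themelis et al. [2020] and Oikonomidis et al. [2025].

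**Partial Participation and Inexact Updates.** FedDR [Tran-Dinh et al., 2021] has the same local update as FedCDR but samples clients independently across rounds. The relative-error method of Dai et al. [2026] also samples independently. Hong et al. [2016] and Zhou and Li [2023] study nonconvex ADMM when every client is visited within a fixed window, the latter with geometrically decreasing local tolerances. Viewing inexact DR as a perturbed exact iteration is classical for monotone operators [Eckstein and Bertsekas, 1992], and we adopt that view here.

**Convergence Analysis under Client Reshuffling.** The closest work is Zhang et al. [2026], which contains the only earlier proof of these theorems that we know. From it we keep the plan of combining descent with a gradient bound along each realized client order, the drift bound in Lemma 6(c), and the averaged gradient identity in Lemma 8. Comparing iterates with the start of their cycle is a device of Beck and Tetruashvili [2013]. Latafat et al. [2022] combine it with an envelope to analyze shuffled forward–backward steps. No result of these papers is needed in our proofs. Appendix C identifies the steps of the original analysis that disappear.

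## 3 Preliminaries

The problem is

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

**Assumption 1.** The value $f^*:=\inf f$ is finite.

**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, where $L>0$.

**Definition 1.** A random point $\tilde x$ is an *$\epsilon$-approximate stationary point* if $\mathbb E\|\nabla f(\tilde x)\|^2\le\epsilon$.

We use two textbook consequences of Assumption 2. The first is

$$|f_i(b)-f_i(a)-\langle\nabla f_i(a),b-a\rangle|\le\tfrac L2\|b-a\|^2.\tag{2}$$

The second is that $f_i+\frac1{2\eta}\|\cdot-y\|^2$ is strongly convex for $0<\eta<1/L$. Its minimizer $\operatorname{prox}_{\eta f_i}(y)$ is therefore characterized by

$$z=\operatorname{prox}_{\eta f_i}(y)\iff y=z+\eta\nabla f_i(z).\tag{3}$$

**Notation.** A bold letter denotes a tuple $\mathbf a=(a_1,\dots,a_n)$ of vectors in $\mathbb R^d$, with mean $\bar{\mathbf a}:=\frac1n\sum_i a_i$. Tuples carry the *averaged* inner product $\langle\mathbf a,\mathbf b\rangle:=\frac1n\sum_i\langle a_i,b_i\rangle$ and its norm. We identify $x\in\mathbb R^d$ with $(x,\dots,x)$, which has the same norm. Since $\langle\mathbf a,\bar{\mathbf a}\rangle=\|\bar{\mathbf a}\|^2$,

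$$\|\bar{\mathbf a}\|\le\|\mathbf a\|,\qquad\|2\bar{\mathbf a}-\mathbf a\|=\|\mathbf a\|.\tag{4}$$

## 4 Algorithm

We recall the method of Zhang et al. [2026]. It has parameters $\eta,\alpha>0$ and uses $C$ clients per round, so that a meta-epoch has $R=n/C$ rounds.

**Algorithm 1 (FedCDR).**

1. Given $x^0$, each client starts from $x_{i,0}^0=x^0$ and $y_{i,0}^0=x^0+\eta\nabla f_i(x^0)$.
2. In meta-epoch $t=0,\dots,T-1$, a random permutation divides the clients into batches $S_0^t,\dots,S_{R-1}^t$ of size $C$.
3. In round $r=0,\dots,R-1$, the server holds
$$x_r^t=\frac1n\sum_{i=1}^n\big(2x_{i,r}^t-y_{i,r}^t\big).\tag{5}$$
Each client $i\in S_r^t$ computes
$$y_{i,r+1}^t=y_{i,r}^t+\alpha(x_r^t-x_{i,r}^t),\qquad x_{i,r+1}^t\approx\operatorname{prox}_{\eta f_i}(y_{i,r+1}^t).\tag{6}$$
The states of the other clients do not change.
4. The states with index $(t,R)$ become the states with index $(t+1,0)$.
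5. The point $\tilde x$ is $x_r^t$ for an independent, uniformly chosen pair $0\le t<T$, $0\le r<R$.

In an implementation, the server maintains the average (5) by adding the changes reported by the active clients.

Define the exact proximal points and the local errors by

$$z_{i,r}^t:=\operatorname{prox}_{\eta f_i}(y_{i,r}^t),\qquad e_{i,r}^t:=x_{i,r}^t-z_{i,r}^t,\qquad E_t:=\Big(\sum_{r=0}^{R-1}\|\mathbf e_r^t\|^2\Big)^{1/2}.$$

By (3), $\mathbf z_0^0=x^0$ and $\mathbf e_0^0=0$. The accuracy condition of Zhang et al. [2026] is

$$\mathbb E\|e_{i,r}^t\|^2\le\epsilon_{t,i,r}^2\quad\text{for all }t,i,r,\tag{7}$$

where the numbers $\epsilon_{t,i,r}$ are deterministic.

## 5 Convergence Analysis

Our bounds are expressed through

$$\kappa:=1+\eta L,\qquad\lambda:=\kappa\Big(1+\frac1\alpha\Big),\qquad c:=\frac{2-\alpha-2\eta L}{2\alpha\kappa}.\tag{8}$$

The condition $c>0$ says that $\alpha<2$ and $\eta<(2-\alpha)/(2L)$. In particular, it implies $\eta L<1$.

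**Inexact proximal updates.** The main result places no restriction on the local solver.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\gamma<c$, and put*

$$\mathcal A_1:=\frac{2\lambda^2}{\eta(c-\gamma)},\qquad\mathcal B:=\frac1{4\gamma\eta}+\frac{8\kappa^2}{\eta^2\mathcal A_1}.\tag{9}$$

*Every run of Algorithm 1 satisfies*

$$\sum_{t=0}^{T-1}\max_{0\le r<R}\|\nabla f(x_r^t)\|^2\le\mathcal A_1\Big[f(x^0)-f^*+\mathcal B\sum_{t=0}^{T-1}E_t^2\Big].\tag{10}$$

*Hence, under (7),*

$$\mathbb E\|\nabla f(\tilde x)\|^2\le\frac{\mathcal A_1}{T}\Big[f(x^0)-f^*+\frac{\mathcal B}n\sum_{t=0}^{T-1}\sum_{r=0}^{R-1}\sum_{i=1}^n\epsilon_{t,i,r}^2\Big].\tag{11}$$

*Suppose in addition that*

$$\frac1n\sum_{t=0}^{T-1}\sum_{r=0}^{R}\sum_{i=1}^n\epsilon_{t,i,r}^2\le M\quad\text{for all }T.\tag{12}$$

*Then $\tilde x$ is an $\epsilon$-approximate stationary point whenever $T\ge\max\{1,\ \mathcal A_1[f(x^0)-f^*+\mathcal BM]/\epsilon\}$.*

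**Corollary 2.** *Under Assumptions 1 and 2, (7), and (12), the choice $\alpha=1$, $\eta=1/(4L)$ gives*

$$\mathbb E\|\nabla f(\tilde x)\|^2\le\frac{625L}{2T}\big[f(x^0)-f^*+26LM\big].$$

**Exact proximal updates.** When the errors vanish, the same lemmas yield a smaller constant.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $c>0$, and suppose that all proximal updates are exact. Then*

$$\mathbb E\|\nabla f(\tilde x)\|^2\le\frac{\mathcal A\,[f(x^0)-f^*]}T,\qquad\mathcal A:=\frac{\lambda^2}{\eta c}.\tag{13}$$

*Thus $\tilde x$ is an $\epsilon$-approximate stationary point whenever $T\ge\max\{1,\ \mathcal A[f(x^0)-f^*]/\epsilon\}$.*

**Corollary 4.** *For $\alpha=1$ and $\eta=1/(4L)$, the bound (13) holds with $\mathcal A=125L$.*

**Discussion.** Appendices A and B contain the proofs. The parameter ranges and the constants $\mathcal A_1$ and $\mathcal A$ are exactly those of Zhang et al. [2026]. Their error term is $\mathcal B_1\epsilon_{t,i,r}^2+\mathcal B_2\epsilon_{t,i,r+1}^2$, while ours is $\mathcal B\epsilon_{t,i,r}^2$ with $\mathcal B\le\mathcal B_1$. Appendix C checks these relations. Their theorems, including the $O(n/(C\epsilon))$ bound on communication rounds, therefore follow from ours.

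**Choice of inexact accuracies.** The budget (12) counts an error again in every round during which it is stored. For this reason, the schedule proposed by Zhang et al. [2026] requires mean-square errors of at most $M/[4R(t+1)^2]$. The factor $1/R$ is not needed.

**Proposition 5.** *Let Assumptions 1 and 2 hold and let $0<\gamma<c$. Suppose that each client's proximal solve in meta-epoch $t$ has mean-square error at most $\beta_t^2$. Then, for every $R$,*

$$\mathbb E\|\nabla f(\tilde x)\|^2\le\frac{\mathcal A_1}T\Big[f(x^0)-f^*+18\,\mathcal B\sum_{t=0}^{T-1}\beta_t^2\Big].$$

## 6 Conclusion

Seen through its exact proximal points, a meta-epoch of FedCDR is one step with one additive perturbation. This gives a common short proof of the exact and inexact convergence theorems. It preserves their stepsize ranges and leading constants, and it reduces the accuracy required of the clients.

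## A Proofs for the Inexact Variant

Assume $c>0$. The map $G(\mathbf a):=(\eta\nabla f_i(a_i))_{i=1}^n$ is $\eta L$-Lipschitz. At every index $(t,r)$, set $\mathbf s:=2\mathbf z-\mathbf y$ and $w:=\bar{\mathbf s}$. Then (3) and (5) give

$$\mathbf y=\mathbf z+G(\mathbf z),\qquad\mathbf s=\mathbf z-G(\mathbf z),\qquad x_r^t=w_r^t+2\bar{\mathbf e}_r^t.\tag{14}$$

Let $\delta_t:=\kappa\|\mathbf z_R^t-\mathbf z_0^t\|$. Within a meta-epoch we omit $t$ and write $\Delta\mathbf a:=\mathbf a_R-\mathbf a_0$. By (14), $\Delta\mathbf y$ and $\Delta\mathbf s$ are the sum and the difference of $\Delta\mathbf z$ and a vector of norm at most $\eta L\|\Delta\mathbf z\|$. Hence

$$\|\Delta\mathbf y\|\le\delta,\qquad\|\Delta\mathbf s\|\le\delta,\qquad\langle\Delta\mathbf y,\Delta\mathbf s\rangle\ge(1-\eta^2L^2)\|\Delta\mathbf z\|^2=\frac{1-\eta L}{\kappa}\,\delta^2.\tag{15}$$

**Lemma 6 (One meta-epoch).** *Define $\mathbf v$ by $v_i:=w_r$ for $i\in S_r$. Then:*

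- *(a) $\mathbf v-\mathbf z_0=\Delta\mathbf y/\alpha-\boldsymbol\xi$ for some $\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le E$;*
- *(b) $\langle\mathbf v,\Delta\mathbf s\rangle\le\frac12\|w_R\|^2-\frac12\|w_0\|^2$;*
- *(c) $\|\mathbf v-w_r\|\le\delta$ for $0\le r\le R$.*

*Proof.* A client $i\in S_r$ changes its state only in round $r$. So (6) and (14) give

$$\Delta y_i/\alpha=x_r-z_{i,0}-e_{i,r}=v_i-z_{i,0}+\xi_i,\qquad\xi_i:=2\bar{\mathbf e}_r-e_{i,r}.$$

On $S_r$, the tuple $\boldsymbol\xi$ agrees with $2\bar{\mathbf e}_r-\mathbf e_r$. By (4), $\|\boldsymbol\xi\|^2\le\sum_{r<R}\|2\bar{\mathbf e}_r-\mathbf e_r\|^2=E^2$, which proves (a).

Since each client moves only once, we also have $w_{r+1}-w_r=\frac1n\sum_{i\in S_r}\Delta s_i$. Therefore

$$\langle\mathbf v,\Delta\mathbf s\rangle=\sum_{r<R}\langle w_r,w_{r+1}-w_r\rangle\le\sum_{r<R}\big(\tfrac12\|w_{r+1}\|^2-\tfrac12\|w_r\|^2\big),$$

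which telescopes to (b). The same increment formula shows that any two of $w_0,\dots,w_R$ are at distance at most $\frac1n\sum_i\|\Delta s_i\|\le\|\Delta\mathbf s\|\le\delta$. This proves (c). $\square$

**Lemma 7 (Descent).** *For every $T\ge1$,*

$$c\sum_{t<T}\delta_t^2\le\eta\,[f(x^0)-f^*]+\sum_{t<T}\delta_tE_t.$$

*Proof.* Let $H(\mathbf a):=\frac12\|\mathbf a\|^2-\frac\eta n\sum_if_i(a_i)$. By (2), (14), and $\eta L<1$, at every index and for every tuple $\mathbf a$,

$$0\le H(\mathbf a)-H(\mathbf z)-\langle\mathbf s,\mathbf a-\mathbf z\rangle\le\tfrac\kappa2\|\mathbf a-\mathbf z\|^2.\tag{16}$$

Define the potential

$$V:=\langle\mathbf s,\mathbf z\rangle-H(\mathbf z)-\tfrac12\|w\|^2.$$

The left inequality in (16), with $\mathbf a=w$ and $\langle\mathbf s,w\rangle=\|w\|^2$, gives $V\ge\frac12\|w\|^2-H(w)=\eta f(w)\ge\eta f^*$. Initially $\mathbf z=x^0$, so $V_0^0=\eta f(x^0)-\frac12\|x^0-w_0^0\|^2\le\eta f(x^0)$.

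Over one meta-epoch,

$$\begin{aligned}
V_R-V_0&=\big[H(\mathbf z_0)-H(\mathbf z_R)-\langle\mathbf s_R,\mathbf z_0-\mathbf z_R\rangle\big]+\langle\mathbf z_0,\Delta\mathbf s\rangle-\tfrac12\|w_R\|^2+\tfrac12\|w_0\|^2\\
&\le\frac{\delta^2}{2\kappa}-\langle\mathbf v-\mathbf z_0,\Delta\mathbf s\rangle\\
&\le\frac{\delta^2}{2\kappa}-\frac{1-\eta L}{\alpha\kappa}\,\delta^2+\delta E\;=\;-c\,\delta^2+\delta E.
\end{aligned}\tag{17}$$

The first inequality uses (16) and Lemma 6(b). The second uses Lemma 6(a) and (15). Since $V_R^t=V_0^{t+1}$, summing over $t$ proves the claim. $\square$

**Lemma 8 (Gradient).** *For $0\le r<R$, we have $\eta\|\nabla f(x_r^t)\|\le\lambda\delta_t+2\kappa E_t$.*

*Proof.* Lemma 6(a), Lemma 6(c), and (15) give $\|w_p-\mathbf z_0\|\le(1+1/\alpha)\delta+E$ for every $0\le p\le R$. By (14), the tuples $G(\mathbf z_0)$ and $\mathbf z_0-w_0$ have the same mean. Thus $\eta\nabla f(x_r)$ is the mean of $G(x_r)-G(\mathbf z_0)+\mathbf z_0-w_0$. Using (4), $x_r=w_r+2\bar{\mathbf e}_r$, and $\|\mathbf e_r\|\le E$, we obtain

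$$\eta\|\nabla f(x_r)\|\le\eta L\big(\|w_r-\mathbf z_0\|+2E\big)+\|w_0-\mathbf z_0\|\le\lambda\delta+(1+3\eta L)E.$$

Finally, $1+3\eta L\le2\kappa$ because $\eta L<1$. $\square$

**Proof of Theorem 1.** Inserting $\delta_tE_t\le\gamma\delta_t^2+E_t^2/(4\gamma)$ into Lemma 7 gives

$$(c-\gamma)\sum_{t<T}\delta_t^2\le\eta\,[f(x^0)-f^*]+\frac1{4\gamma}\sum_{t<T}E_t^2.$$

By Lemma 8, $\eta^2\max_{r<R}\|\nabla f(x_r^t)\|^2\le2\lambda^2\delta_t^2+8\kappa^2E_t^2$. Summing this over $t$ and substituting the preceding bound proves (10). An average over $r$ is at most the maximum, so dividing by $T$ and taking expectations gives (11). The complexity statement follows from (11) and (12). $\square$

**Proof of Corollary 2.** Here $\kappa=5/4$, $\lambda=5/2$, and $c=1/5$. Taking $\gamma=1/25$ gives $\mathcal A_1=625L/2$ and $\mathcal B=(25+\frac{16}{25})L\le26L$. $\square$

**Proof of Proposition 5.** The proof of (10) uses only two properties of $E$, namely $\|\boldsymbol\xi\|\le E$ and $\|\mathbf e_r\|\le E$ for $r<R$. Put $\sigma:=(\|\mathbf e_0\|^2+\|\mathbf e_R\|^2)^{1/2}$. Each $e_{i,r}$ equals $e_{i,0}$ or $e_{i,R}$, so $\|\mathbf e_r\|\le\sigma$. For $i\in S_r$ we have $\xi_i=2\bar{\mathbf e}_r-e_{i,0}$, so $\|\boldsymbol\xi\|\le3\sigma$.

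Hence (10) also holds with $3\sigma_t$ in place of $E_t$. To conclude, divide by $T$, take expectations, and use $\mathbb E\sigma_t^2\le\beta_{t-1}^2+\beta_t^2$ with $\beta_{-1}:=0$. $\square$

## B Proofs for the Exact Variant

**Proof of Theorem 3.** With $E_t=0$, Lemmas 8 and 7 give

$$\sum_{t<T}\max_{r<R}\|\nabla f(x_r^t)\|^2\le\frac{\lambda^2}{\eta^2}\sum_{t<T}\delta_t^2\le\frac{\lambda^2}{\eta c}\,[f(x^0)-f^*].$$

Divide by $T$ and take expectations. $\square$

**Proof of Corollary 4.** Substitute $\lambda=5/2$, $c=1/5$, and $\eta=1/(4L)$ into (13). $\square$

## C Comparison with the Original Analysis

### C.1 Parameter Ranges and Constants

Theorem 1 of Zhang et al. [2026] assumes

$$0<\alpha<2,\qquad0<\gamma<\frac{2-\alpha}{2\alpha},\qquad0<\eta<\frac{2-\alpha-2\alpha\gamma}{2(1+\alpha\gamma)L}.$$

For positive $\alpha,\gamma,\eta$, the last upper bound implies the other two, and it rearranges to $\gamma<c$. The range in their Theorem 3 is $c>0$.

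The identity $2-\alpha-\alpha\eta L-2\eta^2L^2=2\alpha\kappa^2c$ shows that the constant $\mathcal C_0$ in their (48) equals $\kappa^2(c-\gamma)/(n\eta)$. The leading constants in their (66) and (105) are therefore

$$\frac{2\kappa^2\lambda^2}{n\eta^2\mathcal C_0}=\frac{2\lambda^2}{\eta(c-\gamma)}=\mathcal A_1,\qquad\frac{2\kappa^4(1+\alpha)^2}{\alpha\eta\cdot2\alpha\kappa^2c}=\frac{\lambda^2}{\eta c}=\mathcal A.$$

Their error coefficients satisfy $\mathcal B_2>0$ and

$$\mathcal B_1=\max\Big\{\frac{\kappa^2}{\gamma\eta\alpha^2},\frac{\kappa^2}{2\eta}\Big\}+\frac{\kappa^2(8\lambda^2+4)}{\eta^2\mathcal A_1}\ge\mathcal B,$$

because $\alpha<2$ and $\kappa,\lambda\ge1$. Thus our (11) implies their bound (7) for every admissible choice of parameters.

### C.2 Structure of the Proofs

Both proofs rest on descent of the DR envelope. Indeed, $V/\eta$ is their potential evaluated at $(\mathbf z,w)$ instead of at the computed iterates. Table 1 lists where the arguments differ.

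*Table 1: Steps of the two proofs. Numbers in the middle column refer to Zhang et al. [2026].*

| Step | Original proof | This proof |
|---|---|---|
| Inexact solves | Optimality residuals are tracked through (49)–(55) and (59)–(65). | The optimality condition holds exactly, and the update has one perturbation $\boldsymbol\xi$. |
| Descent | Server and client steps are expanded in each round, each with its own error estimate, and then summed (Lemmas 8 and 9). | The estimate (17) covers a whole meta-epoch. The server contributes only $-\frac12\lVert w\rVert^2$. |
| Gradient | Current client states are used, with cases for visited and unvisited clients (Lemmas 7 and 10). | Only the starting points $\mathbf z_0$ are used, with no cases. |
| Exact updates | A second analysis is given (Lemmas 12–17). | Set $E_t=0$. |

## D Limitations

Like the original theorems, our results require global smoothness and exactly one completed update per client in each meta-epoch. They do not cover dropouts or give a rate for the last iterate. We do not claim that the constants are optimal.
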